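# The Width of Cut-Generating Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuts from a multiterm disjunction can be generated by Balas's cut-generating linear program (CGLP), which has a multiplier for every constraint of every term, or by a point-ray linear program, which has few variables but may need exponentially many rows. We show that, in the worst case, no linear program avoids both costs. For every fixed $C$ there is a $\delta>0$ such that the following holds for all large $m$ and every power of two $q$ with $2\le q\le m^C$. There are a mixed 0-1 program with $m$ constraints and a branch-and-bound tree with $q$ leaves for which any linear program that generates the cuts of the tree, and no invalid ones, has more than $2^{m^\delta}$ inequalities or at least $(1-m^{-\delta})qm$ variables. The CGLP has at most $qm$ variables once its equations are eliminated, so the leading constant is exact. The bound survives if the program needs to produce only a $2^{-m^\delta}$ fraction of a specified list of cuts, each with its right-hand side relaxed by a factor of $m^\delta$. A second construction gives $qm^{1-\varepsilon}$ variables, for any fixed $\varepsilon>0$, on trees with up to $2^{m^{\Omega(1)}}$ leaves. As a by-product, we obtain polytopes with $N$ vertices, dimension polylogarithmic in $N$, and extension complexity $(1-o(1))N$.

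## 1 Introduction

This paper determines how many variables a linear program needs, in the worst case, to generate the cuts of a branch-and-bound tree. The question arises from the work of Balas and Kazachkov [4], who derive strong cuts from the leaves of a partial tree. Their main obstacle is the size of the *cut-generating linear program* (CGLP) of Balas [2]. For $m$ constraints and $q$ leaves, it carries about $qm$ multipliers in addition to the cut coefficients.

For a split disjunction, one can work in the original tableau instead [5], but the correspondence behind this fails for general disjunctions [1]. The multipliers can also be removed by listing the extreme points and rays of every term. The resulting *point-ray linear program* (PRLP) may have exponentially many rows, which must then be generated dynamically [14, 18]. Balas and Kazachkov keep the PRLP small by relaxing each term to a basis cone, and accept that some cuts are lost. It is natural to hope for a compact program that keeps all of the cuts with far fewer variables than the CGLP. The leaves differ only in a few variable bounds, so it seems that they should be able to share multipliers.

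We prove that this hope fails. For polynomially many leaves, there are instances on which saving even a fixed fraction of the multipliers requires $2^{m^{\Omega(1)}}$ inequalities (Theorem 8). Allowing weaker cuts, or settling for a tiny fraction of our list of cuts, does not help. All cuts on that list are violated by an optimal solution of the linear relaxation. For trees with up to $2^{m^{\Omega(1)}}$ leaves, the number of variables must still grow linearly with the number of leaves (Theorem 11). These bounds are unconditional, and the linear program may have arbitrary real coefficients that depend on the instance in any way.

The closest earlier result is due to Conforti, Di Summa, and Faenza [7]. They show that a polynomial-size formulation of the convex hull of two polytopes in $\mathbb R^n$ can require $\Omega(n)$ additional variables, and they give approximate and lift-and-project versions. Our question concerns the cone of valid inequalities, which is the polar of the hull. Polarity essentially preserves the number of inequalities in a formulation, but it can change the number of variables exponentially, as Section 3 illustrates. Their method of counting faces also cannot reach our bounds. For a tree with $q$ leaves that are faces of one polytope, the hull has only $2^{O(n^2\log m+n\log q)}$ faces, so such a count grows logarithmically in $q$.

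We instead show that the multipliers are still present in any formulation that appears to have eliminated them. For a suitable polytope, they can be approximately read off by an *affine* map from every extension with subexponentially many inequalities. We then arrange the leaves so that their multipliers, viewed as functions of the cut, are nearly orthogonal. A dimension count finishes the proof.

**Paper organization.** Section 2 defines the linear programs under study and the form of our instances. Section 3 proves the recovery theorem. Section 4 derives the sharp bound and its consequences for the PRLP. Section 5 treats exponentially many terms, and Section 6 lists open problems.

**Notation.** We consider mixed 0-1 programs whose relaxation is a rational polytope
$$P:=\{x\in\mathbb R^n: Ax\ge b\}$$
with $m$ inequalities, and $\bar x$ denotes an optimal solution of the relaxation. The leaves of a branch-and-bound tree are indexed by $\mathcal T$, with $q:=|\mathcal T|$. Leaf $t$ defines the *term* $P^t\subseteq P$, and the *disjunctive hull* is $P_D:=\operatorname{conv}\bigcup_{t\in\mathcal T}P^t$. We write $[k]:=\{1,\dots,k\}$ and $e_j$ for a unit vector. Unmarked norms are Euclidean, and $\mathbb E$ is the uniform average unless stated otherwise.

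## 2 Cut generators

### 2.1 Width and height

The following definition covers both the CGLP and the PRLP, under any linear normalization.

**Definition 1.** A *generator* is a nonempty polyhedron $Q$ with an affine map $\zeta\mapsto(\alpha(\zeta),\beta(\zeta))$ such that, for every $\zeta\in Q$, the function
$$s_\zeta(x):=\alpha(\zeta)^{\mathsf T}x-\beta(\zeta)$$
is nonnegative on $P_D$. Its *width* is $\dim Q$. Its *height* is the number of inequalities describing $Q$, counting variable bounds but not equations. It *produces* the inequality $\alpha^{\mathsf T}x\ge\beta$ if there are $\zeta\in Q$ and $\lambda,\lambda_0\ge0$ with $\alpha^{\mathsf T}x-\beta=\lambda s_\zeta(x)+\lambda_0$ for all $x\in P_D$.

The width is at most the number of variables, so a lower bound on the width applies to that number too. Nonnegative combinations of produced inequalities are produced. In particular, a generator that produces every facet of $P_D$ produces every valid inequality.

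**Proposition 2** (Balas [2]). *Suppose that each term is a nonempty pointed polyhedron $\{x:A^tx\ge b^t\}$ with $m_t$ inequalities. Some generator of width at most $n+1+\sum_t(m_t-n)$ and height $\sum_t(m_t+1)$ produces every valid inequality.*

*Proof.* Take the CGLP, whose constraints are $\alpha^{\mathsf T}=u^tA^t$, $\beta\le u^tb^t$, and $u^t\ge0$ for $t\in\mathcal T$. By Farkas' lemma, it produces exactly the valid inequalities. Since $A^t$ has rank $n$, fixing $\alpha$ confines $u^t$ to an affine space of dimension $m_t-n$. ∎

The basis cones of [4] have $m_t=n$ and need no auxiliary variables. In the CGLP, each further inequality in each term costs one variable. We will show that this price cannot be lowered in general.

### 2.2 Trees whose leaves are permuted copies

Our instances are built from the following data:

- a rational polytope $Y\subseteq\mathbb R^{n_0}$, $n_0\ge1$, that contains the origin and has $m_0$ inequalities;
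- a rational linear map $E:\mathbb R^{n_0}\to\mathbb R^d$;
- coordinate permutations $T_1,\dots,T_\ell$ of $\mathbb R^d$, where $\ell\ge1$;
- a sign vector $\epsilon\in\{\pm1\}^d$ and a positive integer $B\ge\max_{y\in Y}\|Ey\|_\infty$.

The associated *tree instance* has variables $x=(y,\xi^1,\dots,\xi^\ell,z)$, with $z$ binary. With the abbreviation $\xi^0:=Ey$, it minimizes $-\epsilon^{\mathsf T}\xi^\ell$ subject to $y\in Y$ and, for $i\in[\ell]$,
$$
\begin{gathered}
\|\xi^i-\xi^{i-1}\|_\infty\le2Bz_i,\qquad \|\xi^i-T_i\xi^{i-1}\|_\infty\le2B(1-z_i),\\
\|\xi^i\|_\infty\le B,\qquad 0\le z_i\le1.
\end{gathered}
$$
There are $n=n_0+\ell d+\ell$ variables and $m_0+6\ell d+2\ell$ inequalities. We allow redundant inequalities to be added to reach a prescribed number $m$. The tree branches on $z_1,\dots,z_\ell$, so $\mathcal T=\{0,1\}^\ell$ and $q=2^\ell$. We call $\xi^\ell$ the *output*.

**Proposition 3.** *In a tree instance:*

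1. *$P^t=\{x^t(y):y\in Y\}$ for an affine map $x^t$, and the output of $x^t(y)$ is $T_\ell^{t_\ell}\cdots T_1^{t_1}Ey$.*
2. *Every optimal solution $\bar x$ of the relaxation has output $B\epsilon$.*
3. *The CGLP has width at most $qm$ and height $q(m+\ell+1)$.*

*Proof.* Fixing $z_i=t_i$ forces $\xi^i=T_i^{t_i}\xi^{i-1}$, and the remaining constraints then hold by the choice of $B$. For the second claim, the point with $y=0$, $\xi^i=0$ for $i<\ell$, $\xi^\ell=B\epsilon$, and all $z_i=1/2$ is feasible. No other output in $[-B,B]^d$ attains its objective value. The last claim is Proposition 2 with $m_t=m+\ell$, $q\ge2$, and $n\ge2\ell+1$. ∎

Our cuts involve only the output and have the form $\alpha^{\mathsf T}x\ge-1$. The origin belongs to $P_D$, so weakening such a cut to $\alpha^{\mathsf T}x\ge-\kappa$ dilates it by the factor $\kappa$ about a point of the hull.

### 2.3 Normalization

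**Proposition 4.** *Let $Q$ be a generator of width $D$ and height $M$ for a tree instance. There is a generator $Q'$ of width at most $D+1$ and height at most $M+2$ with two properties.*

1. *$s_\zeta(x^t(0))=1$ for all $\zeta\in Q'$ and $t\in\mathcal T$.*
2. *If $\alpha$ is supported on the output, $\kappa>0$, and $Q$ produces $\alpha^{\mathsf T}x\ge-\kappa$, then some $\zeta\in Q'$ satisfies $s_\zeta(x)=1+\alpha^{\mathsf T}x/\kappa$ on $P_D$.*

*Proof.* In coordinates for its affine hull, write $Q=\{\zeta\in\mathbb R^D:G\zeta\ge g\}$. Consider the cone of triples $(\zeta,\lambda,\lambda_0)$ with $G\zeta\ge\lambda g$ and $\lambda,\lambda_0\ge0$. The expression $\lambda s_{\zeta/\lambda}+\lambda_0$ extends to a linear function of the triple. It is nonnegative on $P_D$ because the triples with $\lambda>0$ are dense in the cone.

Let $Q'$ be the subset defined by the equations in the first property. It contains $(0,0,1)$ and excludes the origin, so it is nonempty and has dimension at most $D+1$. For the second property, divide the identity in Definition 1 by $\kappa$ and note that $x^t(0)$ has output zero. ∎

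The affine functions on $Q'$ therefore form a vector space of dimension at most $D+2$.

We will also use Farkas' lemma in the form that underlies the factorization theorem of Yannakakis [20]. Let $w_1,\dots,w_M$ be the slacks of the inequalities of a nonempty polyhedron, and put $w_0:=1$. Every affine function that is nonnegative on the polyhedron agrees there with a nonnegative combination of $w_0,\dots,w_M$.

## 3 Recovering the multipliers

The obvious formulation of the convex hull of a list of points has one multiplier per point. We give a list for which every formulation of moderate height approximately determines these multipliers by an affine map.

Let $\mathbb F$ be a field with $v$ elements, and let $\mathcal F_r$ be the set of univariate polynomials over $\mathbb F$ of degree at most $r$, where $1\le r<v$. Put $U:=\mathbb F^2$. For $f\in\mathcal F_r$, let $a_f\in\{0,1\}^U$ be the indicator of the graph of $f$, and let $\hat a_f:=a_f/\sqrt v$. These are unit vectors, and
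$$0\le\langle\hat a_f,\hat a_g\rangle\le\rho:=r/v\qquad(f\ne g).\tag{1}$$
This family is classical in group testing and compressed sensing [11, 8]. Define
$$p_f:=a_f\otimes a_f\otimes a_f,\qquad \Pi:=\operatorname{conv}\{p_f:f\in\mathcal F_r\}\subseteq\mathbb R^{U^3}.$$

The proof below treats Farkas multipliers as densities on a cube and uses the fact that a bounded density has few large biases. We take this viewpoint from Chan, Lee, Raghavendra, and Steurer [6], who use it to bound the number of inequalities in a relaxation.

**Theorem 5.** *Let $Q$ be a nonempty polyhedron described by $M$ inequalities and any number of equations. Let $\pi$ be an affine map with $\pi(Q)\subseteq\Pi$. There is an affine map $V:Q\to\mathbb R^{\mathcal F_r}$ such that*
$$\|V(\zeta)-\nu\|^2\le\frac{210\,r\ln((M+1)v)}{v}$$
*whenever $\zeta\in Q$ and $\nu$ is a probability vector with $\pi(\zeta)=\sum_f\nu_fp_f$.*

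*Proof.* Set $K:=2\ln(2(M+1)v^{5/2})$ and $\tau:=\sqrt{2K\rho}$. Then $\rho\le\tau$ and $K\le7\ln((M+1)v)$.

*Step 1: valid inequalities.* For $u\in U$ and $\sigma\in\{\pm1\}^U$, let
$$Z_{u,\sigma}:=\tfrac12\,e_u\otimes(e_u+\sigma/\sqrt v)\otimes(e_u+\sigma/\sqrt v).$$
Then
$$\langle p_f,Z_{u,\sigma}\rangle=\tfrac12a_f(u)\bigl(1+\langle\sigma,\hat a_f\rangle\bigr)^2\in[0,\,2v\,a_f(u)].\tag{2}$$
By Farkas' lemma, there are $\lambda_{ui}(\sigma)\ge0$ with
$$\langle\pi(\zeta),Z_{u,\sigma}\rangle=\sum_{i=0}^M\lambda_{ui}(\sigma)\,w_i(\zeta)\qquad(\zeta\in Q).\tag{3}$$
With averages taken over $\sigma$, define
$$\omega_{ui}(\zeta):=\mathbb E[\lambda_{ui}]\,w_i(\zeta),\qquad \mu_{ui}:=\mathbb E[\lambda_{ui}\sigma]/\mathbb E[\lambda_{ui}]\in[-1,1]^U.$$
If $\lambda_{ui}$ vanishes identically, put $\mu_{ui}:=0$.

*Step 2: the map.* Call $(u,i)$ *exceptional* if $\|\mu_{ui}\|^2>K$. Put $\psi_{ui}(g):=\langle\mu_{ui},\hat a_g\rangle$ if $(u,i)$ is not exceptional and this number exceeds $\tau$ in absolute value. Otherwise, put $\psi_{ui}(g):=0$. Define
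$$V_g(\zeta):=\frac1v\sum_{u\in U}a_g(u)\sum_{i=0}^M\omega_{ui}(\zeta)\,\psi_{ui}(g).$$
This is affine in $\zeta$, because the thresholds are applied only to constants.

We claim that, for every $(u,i)$,
$$\Sigma:=\sum_g|\psi_{ui}(g)|\le2K/\tau.\tag{4}$$
We may assume that $(u,i)$ is not exceptional. At most $\Sigma/\tau$ summands are nonzero, and $\Sigma$ is the inner product of $\mu_{ui}$ with a signed sum of the corresponding vectors $\hat a_g$. Cauchy–Schwarz and (1) give
$$\Sigma^2\le K\bigl(\Sigma/\tau+\rho\Sigma^2/\tau^2\bigr)=K\Sigma/\tau+\Sigma^2/2,$$
which proves (4).

*Step 3: exceptional pairs have little weight.* Fix $\zeta$ and $\nu$ as in the statement, and write $\nu(u):=\sum_f\nu_fa_f(u)\le1$. Averaging (3), first as it stands and then after multiplication by $\sigma$, yields
$$\sum_i\omega_{ui}=\nu(u),\qquad\sum_i\omega_{ui}\mu_{ui}=\sum_f\nu_fa_f(u)\,\hat a_f.\tag{5}$$
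For an exceptional pair, let $\varphi:=\lambda_{ui}/\mathbb E[\lambda_{ui}]$ and $\mu:=\mu_{ui}$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,
$$e^{\|\mu\|^2}\le\mathbb E\bigl[\varphi\,e^{\langle\mu,\sigma\rangle}\bigr]\le(\max\varphi)\,e^{\|\mu\|^2/2}.$$
Hence $\max\varphi>e^{K/2}$. By (2) and (3), $\omega_{ui}\max\varphi\le2v\,\nu(u)$. Since $|\langle\mu_{ui},\hat a_g\rangle|\le\sqrt v$, we obtain
$$\sum_{i:\,(u,i)\text{ exceptional}}\omega_{ui}\,|\langle\mu_{ui},\hat a_g\rangle|\le2(M+1)v^{3/2}e^{-K/2}\nu(u)\le\rho\,\nu(u).\tag{6}$$

*Step 4: the error.* Suppose that $a_g(u)=1$. By (1) and (5), the sum $\sum_i\omega_{ui}\langle\mu_{ui},\hat a_g\rangle$ is within $\rho\nu(u)$ of $\nu_g$. Removing the exceptional pairs changes it by at most $\rho\nu(u)$, by (6). Removing the inner products of absolute value at most $\tau$ changes it by at most $\tau\nu(u)$. The error $\Delta_g:=|V_g(\zeta)-\nu_g|$ thus satisfies
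$$\Delta_g\le\frac{3\tau}v\sum_ua_g(u)\nu(u)\le3\tau\min\{1,\nu_g+\rho\}.$$
Also, (4), (5), and $\sum_u\nu(u)=v$ imply $\sum_g\Delta_g\le1+2K/\tau$. Therefore
$$\sum_g\Delta_g^2\le3\tau\sum_g\nu_g\Delta_g+3\tau\rho\sum_g\Delta_g\le9\tau^2+3\tau\rho+6K\rho\le30K\rho.\qquad∎$$

The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. It never exceeds the number $N$ of vertices. Kwan, Sauermann, and Zhao [13] construct polytopes of dimension $N^{o(1)}$ with extension complexity $N^{1-o(1)}$, and they ask what can be said about the two $o(1)$ terms. Theorem 5 improves both.

**Corollary 6.** *For infinitely many $N$, some 0/1 polytope with $N$ vertices and dimension at most $(\log_2N)^{18}$ has extension complexity $(1-o(1))N$.*

*Proof.* Take $r=\lfloor v^{1/3}\rfloor$. Then $\Pi$ has $N=v^{r+1}$ vertices and dimension at most $v^6\le(\log_2N)^{18}$. Let a polytope $Q$ with at most $N$ facets project onto $\Pi$. The bound in Theorem 5 is $O(r^2\ln v/v)=o(1)$. Every $e_f$ is thus within distance $o(1)$ of the linear span $\mathcal H$ of $V(Q)$, and
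$$N-\dim\mathcal H=\sum_f\operatorname{dist}(e_f,\mathcal H)^2=o(N).$$
The number of facets of $Q$ is at least $\dim Q+1\ge\dim\mathcal H$. ∎

This example also separates hull formulations from generators. By the same proof, an extension of $\Pi$ with polynomially many inequalities has dimension $(1-o(1))N$. Yet the PRLP on the $N$ vertices generates all valid inequalities for $\Pi$ with polylogarithmic width. To make *generators* wide, we will use the polar of $\Pi$ as a term.

## 4 The CGLP has optimal width

### 4.1 Overlapping leaves with orthogonal multipliers

When $q$ is much larger than $n$, the leaves must share coordinates. We need their multipliers to be almost unrelated nonetheless.

Let $v$ be a power of two, fix $k\ge1$, and put $r:=3k+6<v$. Let $\Gamma:=\mathcal F_r\times(\mathcal F_{r-k})^k$. For $\gamma=(\gamma_0,\dots,\gamma_k)\in\Gamma$ and $g=(g_1,\dots,g_k)\in(\mathcal F_k)^k$, define
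$$\gamma[g]:=\gamma_0+\gamma_1g_1+\dots+\gamma_kg_k\in\mathcal F_r.$$
The tuple $\gamma$ will index a cut, $g$ will index a leaf, and $\gamma[g]$ will be the constraint that certifies the cut at that leaf. If $\gamma$ is uniform, then so is $\gamma[g]$.

The characters of the additive group $\mathcal F_r$ take values in $\{\pm1\}$. Let $\mathcal X$ be the set of characters that are nontrivial on the subgroup $f\cdot\mathcal F_{r-k}$ for every nonzero $f\in\mathcal F_k$.

**Proposition 7.** *We have $|\mathcal X|\ge(1-1/v)|\mathcal F_r|$. The functions $\gamma\mapsto\chi(\gamma[g])$, for $\chi\in\mathcal X$ and $g\in(\mathcal F_k)^k$, have mean zero and are orthonormal on $\Gamma$.*

*Proof.* There are fewer than $v^{k+1}$ subgroups to consider. Each has index $v^k$, so exactly $v^k$ characters are trivial on it. This excludes at most $v^{2k+1}$ of the $v^{3k+7}$ characters.

Averaging over $\gamma_0$ shows that each function has mean zero, and that $\mathbb E[\chi(\gamma[g])\chi'(\gamma[g'])]=0$ if $\chi\ne\chi'$. If $\chi=\chi'$, this expectation equals $\prod_{i=1}^k\mathbb E\,\chi(\gamma_i(g_i-g_i'))$. A factor with $g_i\ne g_i'$ is zero by the definition of $\mathcal X$. ∎

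### 4.2 The lower bound

We use McDiarmid's inequality [15]. If a function $\Delta$ of $L$ independent random variables changes by at most one when any single variable changes, then $\Pr[\Delta\le\mathbb E\Delta-a]\le e^{-2a^2/L}$ for $a\ge0$.

**Theorem 8.** *For every $C\ge1$ there is a $\delta>0$ with the following property. Let $m$ be sufficiently large, and let $q$ be a power of two with $2\le q\le m^C$. There are a tree instance with $q$ leaves, $m$ inequalities, at most $m^{1-\delta}$ variables, and encoding length polynomial in $m$, and a finite nonempty list $\mathcal A$ of vectors, such that:*

1. *For each $\alpha\in\mathcal A$, the cut $\alpha^{\mathsf T}x\ge-1$ is valid for $P_D$, and $\alpha^{\mathsf T}\bar x<-m^\delta$.*
2. *If a generator of height at most $2^{m^\delta}$ produces $\alpha^{\mathsf T}x\ge-m^\delta$ for at least a $2^{-m^\delta}$ fraction of $\mathcal A$, then its width is at least $(1-m^{-\delta})qm$.*

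*The CGLP produces all of these cuts with width at most $qm$ and height polynomial in $m$.*

*Proof.* The last sentence follows from Proposition 3.

*Step 1: parameters.* Choose $k$ with $10k(k+1)>C(30k+72)$, and set $\delta:=1/(90k+216)$. Implied constants may depend on $k$. Let $R$ be the largest power of two with $2R^{30k+72}\le m$. Put
$$v:=R^{10},\qquad r:=3k+6,\qquad \ell:=\log_2q,\qquad \kappa:=m^\delta=\Theta(R^{1/3}).$$
For large $m$, we have $\kappa\le R$ and $q\le v^{k(k+1)}$. We can therefore choose $g^1,\dots,g^\ell\in(\mathcal F_k)^k$ that are linearly independent over $\mathbb F_2$. The tuples $g(t):=\sum_it_ig^i$, $t\in\mathcal T$, are distinct.

Let $L$ be the largest integer with $L(v^{3k+7}+6\ell v^{3k+6})+2\ell\le m$. Since $\ell=O(\log v)$,
$$L=\Theta(R^2),\qquad L\,|\mathcal F_r|\ge(1-O(R^{-2}))\,m.\tag{7}$$

*Step 2: the instance.* Let $\bar p$ be the average of the points $p_f$, and let $S$ be the span of the vectors $p_f-\bar p$, with a rational basis. The polytope $\Pi-\bar p$ has the origin in its interior relative to $S$. Hence
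$$\Pi^\circ:=\{y\in S:\langle p_f-\bar p,y\rangle\ge-1\text{ for all }f\in\mathcal F_r\}$$
is a polytope. By polarity, for $a\in S$,
$$1+\langle a,y\rangle\ge0\text{ for all }y\in\Pi^\circ\quad\Longleftrightarrow\quad\bar p+a\in\Pi.\tag{8}$$
Take $Y:=(\Pi^\circ)^L$, with points $y=(y^1,\dots,y^L)$.

Put $W:=\mathbb F\times\mathbb F^k\times\mathbb F$. The output consists of $L$ blocks indexed by $W^3$, so $d=Lv^{3k+6}$. Embed $U$ in $W$ by $(h,j)\mapsto(h,0,j)$. The map $E$ places $y^l$ in block $l$ along the induced embedding of $U^3$ and fills the other entries with zeros. In every block, $T_i$ applies the involution
$$(h,\eta,j)\mapsto(h,\eta+g^i(h),j)$$
to each of the three factors of $W^3$. At leaf $t$, block $l$ therefore holds $y^l$ along the embedding $(h,j)\mapsto(h,g(t)(h),j)$.

Fix $w^*\in W$. Let $\epsilon$ be $-1$ at entry $(w^*,w^*,w^*)$ of the first block and $+1$ elsewhere. Choose an admissible $B>RL$. By the standard bound on the size of vertices, $B$ can have polynomial encoding length. The instance has at most $m$ inequalities before padding, and $O(m\ell/v)\le m^{1-\delta}$ variables.

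*Step 3: the cuts.* For $\gamma\in\Gamma$, let $c_\gamma\in\{0,1\}^{W^3}$ be the third tensor power of the indicator of the surface
$$\Bigl\{(h,\eta,j)\in W: j=\gamma_0(h)+\sum_{i=1}^k\gamma_i(h)\eta_i\Bigr\}.$$
Let $\bar c$ be the average of the $c_\gamma$. For $\boldsymbol\gamma=(\gamma^1,\dots,\gamma^L)\in\Gamma^L$, let $\alpha_{\boldsymbol\gamma}$ be supported on the output, with block $l$ equal to $(c_{\gamma^l}-\bar c)/L$.

Along the embedding of leaf $t$, the vector $c_\gamma$ restricts to $p_{\gamma[g(t)]}$, and $\bar c$ restricts to $\bar p$. Thus
$$\alpha_{\boldsymbol\gamma}^{\mathsf T}x^t(y)=\frac1L\sum_{l=1}^L\bigl\langle p_{\gamma^l[g(t)]}-\bar p,\;y^l\bigr\rangle\ge-1.\tag{9}$$
Let $\mathcal A$ list the $\alpha_{\boldsymbol\gamma}$ for which the surface of $\gamma^1$ contains $w^*$. These account for a $1/v$ fraction of $\Gamma^L$. All surfaces have the same size, so the entries of $\alpha_{\boldsymbol\gamma}$ sum to zero. For a member of $\mathcal A$, Proposition 3 then gives
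$$\alpha_{\boldsymbol\gamma}^{\mathsf T}\bar x=-\frac{2B}L\Bigl(1-\frac1v\Bigr)<-R\le-\kappa.$$
This proves the first claim.

*Step 4: recovery at every leaf.* Consider a generator of width $D$ as in the second claim, and pass to $Q'$ by Proposition 4. There is a set $\mathcal G\subseteq\Gamma^L$ of density at least $2^{-\kappa}/v\ge e^{-R}$ such that each $\boldsymbol\gamma\in\mathcal G$ has a point $\zeta_{\boldsymbol\gamma}\in Q'$ with slack function $1+\alpha_{\boldsymbol\gamma}^{\mathsf T}x/\kappa$ on $P_D$.

Fix $t$ and $l$, and set all blocks of $y$ other than $y^l$ to zero. Then
$$s_\zeta(x^t(y))=1+\langle a^{tl}(\zeta),y^l\rangle$$
for an affine map $a^{tl}:Q'\to S$. By (8), the map $\pi^{tl}:=\bar p+a^{tl}$ sends $Q'$ into $\Pi$. Let $V^{tl}$ be the map that Theorem 5 provides for $\pi^{tl}$.

Put $\theta:=1/(\kappa L)$. For $\boldsymbol\gamma\in\mathcal G$ and $f=\gamma^l[g(t)]$, equation (9) shows that $\pi^{tl}(\zeta_{\boldsymbol\gamma})=\theta p_f+(1-\theta)\bar p$. If $\bar\nu$ is the uniform probability vector on $\mathcal F_r$, then
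$$\bigl\|V^{tl}(\zeta_{\boldsymbol\gamma})-\theta e_f-(1-\theta)\bar\nu\bigr\|^2=O(R/v)=O(R^{-9}).\tag{10}$$

*Step 5: the dimension count.* Let $N:=qL|\mathcal X|$. Define $\Phi:\Gamma^L\to\{\pm1\}^N$ and an affine map $\Psi:Q'\to\mathbb R^N$ by
$$\Phi(\boldsymbol\gamma)_{t,l,\chi}:=\chi(\gamma^l[g(t)]),\qquad\Psi(\zeta)_{t,l,\chi}:=\frac1\theta\sum_f\chi(f)\,V^{tl}_f(\zeta).$$
Each $\chi\in\mathcal X$ is orthogonal to $\bar\nu$. Parseval's identity, (10), and $\theta^{-2}=O(R^6)$ give
$$\|\Psi(\zeta_{\boldsymbol\gamma})-\Phi(\boldsymbol\gamma)\|^2\le qL|\mathcal F_r|\,\theta^{-2}\,O(R^{-9})=O(R^{-3})N\qquad(\boldsymbol\gamma\in\mathcal G).\tag{11}$$
Let $\mathcal H$ be the linear span of $\Psi(Q')$, so that $\dim\mathcal H\le D+2$.

For any $\boldsymbol\gamma\in\Gamma^L$, let $\Delta(\boldsymbol\gamma)$ be the least number of its $L$ components that must change to reach $\mathcal G$. McDiarmid's inequality gives $e^{-R}\le\Pr[\Delta=0]\le e^{-2(\mathbb E\Delta)^2/L}$, so $\mathbb E\Delta\le\sqrt{RL/2}$. Each component affects only $N/L$ entries of $\Phi$. Combining this with (11) and (7),
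$$\mathbb E\operatorname{dist}(\Phi(\boldsymbol\gamma),\mathcal H)^2\le\frac{8N\,\mathbb E\Delta}L+O(R^{-3})N=O(R^{-1/2})N.$$
By Proposition 7 and the independence of the components, $\mathbb E[\Phi\Phi^{\mathsf T}]$ is the identity matrix. The left-hand side therefore equals $N-\dim\mathcal H$. Proposition 7 and (7) now give
$$D\ge(1-O(R^{-1/2}))N-2\ge(1-O(R^{-1/2}))\,qm.$$
This proves the second claim, because $m^{-\delta}=\Theta(R^{-1/3})$. ∎

### 4.3 Consequences for point-ray collections and objective bounds

A point-ray collection is *proper* in the sense of [4] if its PRLP yields only inequalities that are valid for the integer-feasible points. In a tree instance, $P_D$ is the convex hull of those points, so such a PRLP is a generator. Its width is at most $n+1$, and its height is the number of points and rays.

**Corollary 9.** *The following hold for the instances of Theorem 8.*

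1. *The PRLP of a proper collection of at most $2^{m^\delta}$ points and rays produces $\alpha^{\mathsf T}x\ge-m^\delta$ for less than a $2^{-m^\delta}$ fraction of $\mathcal A$.*
2. *Producing all of these cuts with generators of height at most $2^{m^\delta}$ and width below $(1-m^{-\delta})qm$ takes more than $2^{m^\delta}$ generators.*
3. *Take a generator of height at most $2^{m^\delta-1}$ and width below $(1-m^{-\delta})qm-m-1$, and add all of its cuts to $P$ to obtain $\tilde P$. For all but a $2^{-m^\delta}$ fraction of the objectives $\alpha\in\mathcal A$,*
$$\min_{x\in\tilde P}\alpha^{\mathsf T}x<-m^\delta,\qquad\text{whereas}\qquad-1\le\min_{x\in P_D}\alpha^{\mathsf T}x\le0.$$

*Proof.* The first two claims are immediate from Theorem 8. For the third, homogenize the generator and append a nonnegative multiplier for each row of $P$. This raises both the width and the height by at most $m+1$. By Farkas' lemma, the new generator produces every inequality that is valid for $\tilde P$. Apply Theorem 8 to it. ∎

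## 5 Exponentially many terms

Theorem 8 leaves open whether sharing becomes possible when there are far more leaves than constraints. We now show that the dependence on $q$ remains linear. The terms will be convex hulls of boxes. The maximum of a linear function over a box is a sum of positive parts, and we show that a generator must contain reasonably tight upper bounds on these parts.

### 5.1 Hiding coordinates in long tables

Let $v=|\mathbb F|\ge8$ and $H:=v^{12}$. A *table* is an element $\sigma\in\{0,1\}^{\mathbb F\times[H]}$. A *pointer* $\iota\in[H]^{\mathbb F}$ selects the entries $(c,\iota_c)$, $c\in\mathbb F$. For a function $\varphi$ on tables, let $\varphi^\iota(\emptyset)$ be its average over the tables whose selected entries are all zero. Let $\varphi^\iota(c)$ be its average over the tables in which $(c,\iota_c)$ is the only selected entry equal to one.

The next proposition is a variant of the junta arguments of [9, 12] and of the analysis of the index function in [10]. We include a proof of the form that we need. It uses Bonami's hypercontractive inequality [17, Chapter 9]: for $1\le p\le2$, the Fourier coefficients of a function on a Boolean cube satisfy
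$$\sum_S(p-1)^{|S|}\hat\varphi(S)^2\le(\mathbb E|\varphi|^p)^{2/p}.$$

**Proposition 10.** *Let $\varphi$ map tables to $[0,1]$, and let $1\le K\le v$. Call $c\in\mathbb F$ critical for $(\varphi,\iota)$ if*
$$\varphi^\iota(\emptyset)-\varphi^\iota(c)>24v^{-3/2}\bigl(\varphi^\iota(\emptyset)+e^{-K}\bigr).$$
*The fraction of pointers with more than $K$ critical elements is less than $e^{-K}$.*

*Proof.* Suppose that these pointers form a set of density at least $e^{-K}$, and draw $\iota$ uniformly from it. Choose a maximal $J\subseteq\mathbb F$ for which some value $a$ of $\iota_J$ has probability at least $H^{-|J|/2}$. The empty set qualifies, so $J$ exists. Since $H^{-|J|/2}\le e^KH^{-|J|}$, we have $|J|\le K$.

Condition on $\iota_J=a$. By maximality, for each nonempty $I\subseteq\mathbb F\setminus J$, every value of $\iota_I$ now has probability at most $H^{-|I|/2}$.

Let $\varphi'$ be obtained from $\varphi$ by fixing the entries $(c,a_c)$, $c\in J$, to zero. Put $\mu:=\max\{\mathbb E\varphi',e^{-K}\}$. Hypercontractivity with $p=1+1/K$ gives
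$$\sum_SK^{-|S|}\hat\varphi'(S)^2\le\mu^{2/p}\le e^2\mu^2.$$
Identify $\iota_I$ with the set of entries that it selects. Under the conditional distribution, $\mathbb E[\hat\varphi'(\iota_I)^2]\le e^2\mu^2(K/\sqrt H)^{|I|}$. Hence
$$\mathbb E\sum_{\emptyset\ne I\subseteq\mathbb F\setminus J}|\hat\varphi'(\iota_I)|\le e\mu\Bigl(\bigl(1+K^{1/2}H^{-1/4}\bigr)^v-1\Bigr)\le6v^{-3/2}\mu.$$

Fix a pointer in the conditioned set for which the sum is at most this bound. By the Fourier expansion, $\varphi^\iota(\emptyset)$ and all $\varphi^\iota(c)$ with $c\notin J$ are within $6v^{-3/2}\mu$ of $\mathbb E\varphi'$. In particular, $\mu\le2\varphi^\iota(\emptyset)+e^{-K}$. No element outside $J$ is then critical, so this pointer has at most $K$ critical elements, a contradiction. ∎

### 5.2 The lower bound

**Theorem 11.** *Let $R$ be a sufficiently large integer, let $R^{200}\le m\le2^R$, and let $q=2^\ell$ with $1\le\ell\le R$. There are a tree instance with $q$ leaves, $m$ inequalities, and encoding length polynomial in $m$, and a finite list $\mathcal A$ of vectors, such that:*

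1. *For each $\alpha\in\mathcal A$, the cut $\alpha^{\mathsf T}x\ge-1$ is valid for $P_D$, and $\alpha^{\mathsf T}\bar x<-R$.*
2. *If a generator of height at most $8^R$ produces $\alpha^{\mathsf T}x\ge-R$ for every $\alpha\in\mathcal A$, then its width is at least $qm/R^{140}$.*

The CGLP meets this height limit and has width at most $qm$. For fixed $0<\varepsilon\le1$ and large $m$, the choice $R=\lceil m^{\varepsilon/300}\rceil$ gives the bound $qm^{1-\varepsilon}$ for trees with up to $2^{m^{\varepsilon/300}}$ leaves.

*Proof.* All implied constants are absolute.

*Step 1: the instance.* Let $v$ be a power of four with $R^{10}\le v<4R^{10}$. Put
$$r:=R,\qquad H:=v^{12},\qquad G:=\lfloor m/(4v^{13})\rfloor,\qquad\tau:=6\sqrt v.$$
The polynomials in $\mathcal F_r$ with zero constant term form an $\mathbb F_2$-vector space of size $v^R\ge qG$. In it, choose independent $g^1,\dots,g^\ell$, and choose $f_1,\dots,f_G$ in distinct cosets of their span. The polynomials
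$$f_{tjc}:=f_j+\sum_it_ig^i+c\qquad(t\in\mathcal T,\ j\in[G],\ c\in\mathbb F)$$
are then distinct. Define the $U\times U$ matrices $X_f:=\operatorname{diag}(a_f)/v-a_fa_f^{\mathsf T}$. For $\gamma\in\{\pm1\}^U$,
$$\langle\gamma\gamma^{\mathsf T},X_f\rangle=1-\langle\gamma,a_f\rangle^2.\tag{12}$$

Let $Y$ be given by
$$0\le\sigma_j(c,h)\le\lambda_j\quad(j\in[G],\ c\in\mathbb F,\ h\in[H]),\qquad\sum_j\lambda_j\le1.$$
The output has one $U\times U$ block for each pair $(c,h)$, so $d=v^{17}$. The map $E$ puts $\sum_j\sigma_j(c,h)X_{f_j+c}$ in block $(c,h)$. In each block, $T_i$ permutes rows and columns by $(u_1,u_2)\mapsto(u_1,u_2+g^i(u_1))$. At leaf $t$, block $(c,h)$ therefore holds $\sum_j\sigma_j(c,h)X_{f_{tjc}}$.

Take $B=1$. Order $U$, and let $\epsilon$ be $+1$ on and above the diagonal of each block and $-1$ below it. The number of inequalities before padding is $2Gv^{13}+1+6\ell v^{17}+2\ell\le m$.

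*Step 2: the cuts.* Let $\Gamma$ consist of those $\gamma\in\{\pm1\}^U$ such that, for every pair $(t,j)$, at most $\tau$ elements $c$ satisfy $\langle\gamma,a_{f_{tjc}}\rangle=0$. For fixed $(t,j)$, the $v$ graphs involved are disjoint. The corresponding events are thus independent, and each has probability at most $v^{-1/2}$. Therefore
$$\Pr[\gamma\notin\Gamma]\le qG\binom v\tau v^{-\tau/2}\le2^{2R-\tau}=o(v^{-1/2}).\tag{13}$$
For a pointer $\iota$ and $\gamma\in\Gamma$, let $\alpha_{\iota,\gamma}$ equal $-\gamma\gamma^{\mathsf T}/\tau$ on the output blocks $(c,\iota_c)$ and zero elsewhere. Let $\mathcal A$ list all of these vectors.

The quantity in (12) is one if $\langle\gamma,a_f\rangle=0$, and it is negative otherwise. At every leaf, we thus have $\alpha_{\iota,\gamma}^{\mathsf T}x\ge-\sum_j\lambda_j\ge-1$. At $\bar x$, the off-diagonal entries cancel, leaving $\alpha_{\iota,\gamma}^{\mathsf T}\bar x=-v^3/\tau<-R$. This proves the first claim.

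*Step 3: recovering positive parts.* Take a generator of width $D$ and height $M\le8^R$ as in the second claim, and pass to $Q'$. For a pair $(t,j)$ and a table $\sigma$, let $x_\sigma\in P^t$ be the point with $\lambda_j=1$, $\sigma_j=\sigma$, and all other coordinates of $y$ equal to zero. By Farkas' lemma,
$$s_\zeta(x_\sigma)=\sum_i\varphi_i(\sigma)\,w_i(\zeta)\qquad(\zeta\in Q'),\tag{14}$$
with at most $M+3$ summands and nonnegative factors. We discard the summands with $\varphi_i\equiv0$ and rescale the rest so that $\max\varphi_i=1$. The factors depend on $(t,j)$, but on no pointer.

Set $K:=4R$. There are at most $qG(M+3)\le e^K$ functions $\varphi_i$ in all. By Proposition 10, a single pointer $\iota$ has at most $K$ critical elements for each of them. Fix this pointer. For each $\gamma\in\Gamma$, choose $\zeta_\gamma\in Q'$ with slack function $1+\alpha_{\iota,\gamma}^{\mathsf T}x/R$ on $P_D$.

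Return to one pair $(t,j)$, and put $\eta_c(\gamma):=1-\langle\gamma,a_{f_{tjc}}\rangle^2$. Then
$$s_{\zeta_\gamma}(x_\sigma)=1-\frac1{R\tau}\sum_c\sigma(c,\iota_c)\,\eta_c(\gamma)\le v^3.$$
Since $\max\varphi_i=1$, it follows that $w_i(\zeta_\gamma)\le v^3$. Conditional averages of (14) give
$$\sum_i\varphi_i^\iota(\emptyset)\,w_i(\zeta_\gamma)=1,\qquad\sum_i\bigl(\varphi_i^\iota(\emptyset)-\varphi_i^\iota(c)\bigr)w_i(\zeta_\gamma)=\frac{\eta_c(\gamma)}{R\tau}.\tag{15}$$
For $\gamma\in\Gamma$, define
$$V_c(\gamma):=R\tau\sum_{i:\ c\text{ critical for }(\varphi_i,\iota)}\varphi_i^\iota(\emptyset)\,w_i(\zeta_\gamma),$$
and put $V_c(\gamma):=0$ for $\gamma\notin\Gamma$. On $\Gamma$, each $V_c$ is an affine function of $\zeta_\gamma$. Over all triples $(t,j,c)$, these functions therefore span a space $\mathcal H$ of dimension at most $D+2$.

In the second identity of (15), the indices for which $c$ is not critical contribute at most
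$$24v^{-3/2}\bigl(1+(M+3)v^3e^{-K}\bigr)\le48v^{-3/2}\le\frac1{2R\tau}.$$
Together with the first identity and the choice of $\iota$, this yields
$$0\le V_c\le R\tau,\qquad\sum_cV_c\le KR\tau,\qquad V_c\ge\eta_c-\tfrac12\ \text{ on }\Gamma.\tag{16}$$

*Step 4: an orthogonal witness for each pair.* By (16), some $c$ has $\mathbb EV_c\le KR\tau/v=O(R^2/\sqrt v)$. Write $V:=V_c$ and $f:=f_{tjc}$. Then $\mathbb EV^2\le R\tau\,\mathbb EV=O(R^3)$.

Let $Z:=\langle\gamma,a_f\rangle/2$, a centered binomial variable, and let $\bar V(z):=\mathbb E[V\mid Z=z]$. For integers $|z|\le\sqrt v$, we have $\Pr[Z=z]=\Theta(v^{-1/2})$. By (13) and (16),
$$\bar V(0)\ge\tfrac12-o(1),\qquad\sum_{|z|\le\sqrt v}\bar V(z)=O(R^2).$$
Consider the integers $1\le h\le\sqrt v/r$, of which there are $\Theta(R^4)$. Each nonzero $z$ has at most $r$ representations $z=lh$ with $1\le|l|\le r$. Some $h$ in this range thus satisfies
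$$\sum_{1\le|l|\le r}\bar V(lh)=O(1/R).$$
Define a function $\Phi$ of $\gamma$ by
$$\Phi:=\sum_{l=-r}^r(-1)^l\,\frac{\binom{2r}{r+l}}{\binom{2r}r}\cdot\frac{\mathbf 1[Z=lh]}{\Pr[Z=lh]}.$$
The binomial ratios are at most one. For large $R$, it follows that
$$\mathbb E[V\Phi]\ge\tfrac14,\qquad\mathbb E\Phi^2=O(r\sqrt v)=O(R^6).\tag{17}$$

A finite difference of order $2r$ annihilates polynomials of degree at most $r$, so $\Phi$ is orthogonal to all such polynomials in $Z$. If $S$ is a subset of the graph of $f$, then $\mathbb E[\prod_{u\in S}\gamma_u\mid Z]$ is a polynomial in $Z$ of degree at most $|S|$, by symmetrization [16]. The Fourier expansion of $\Phi$ therefore involves only subsets of the graph of $f$ with more than $r$ elements. Two distinct graphs share at most $r$ points, so the witnesses of distinct pairs $(t,j)$ are orthogonal. This use of a dual polynomial follows the pattern matrix method [19].

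*Step 5: the dimension count.* Scale the $qG$ witnesses to have mean square one. By (17) and $\mathbb EV^2=O(R^3)$, the projection of each onto $\mathcal H$ has mean square $\Omega(R^{-9})$. For an orthonormal family, these quantities sum to at most $\dim\mathcal H$. Hence
$$D+2\ge\Omega(qG/R^9)=\Omega(qm/R^{139}),$$
which proves the second claim for large $R$. ∎

## 6 Conclusion & open problems

Balas and Kazachkov give up some disjunctive cuts in exchange for a compact linear program in the original space. Our results show that a loss is unavoidable. For trees of polynomial size, no generator of polynomial height improves on the worst-case width of the CGLP by any constant factor greater than one, even if it may weaken the cuts and omit nearly all of our list. The width remains linear in the number of terms for trees with up to $2^{m^{\Omega(1)}}$ leaves.

These are worst-case bounds on linear programs that are fixed before the desired cut is known. They do not bound the time needed to separate one point, and they do not restrict row generation. They therefore support methods that adapt the point-ray collection to the cut being sought.

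Three questions remain. First, Theorem 11 loses a polynomial factor in $R$, and we do not know whether the constant of Theorem 8 holds for exponentially many leaves. Second, our proofs use Farkas' lemma and do not cover semidefinite generators. Third, our instances were designed to prevent sharing. It would be useful to identify natural classes of integer programs in which the leaves of a tree can share their multipliers.
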